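# The cost of in-trees in graphical multi-fidelity emulation of multi-stage simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graphical Multi-fidelity Gaussian Process (GMGP) of Ji et al. (2021) pools simulators that cannot be ranked by fidelity. Its recursive form assumes that the simulators form an in-tree under refinement, which one may arrange by choosing which simulators to run. We study what this choice costs. Our simulator has $k$ stages with geometrically spaced fidelity levels, multiplicative costs and geometrically decaying mixed differences, and the target is its exact limit. Suppose the stages share a cost rate $\lambda$, and the kernel is squared-exponential or a sufficiently smooth Matérn. The least budget for accuracy $\varepsilon$, over all adaptive designs and all predictors, is then $\varepsilon^{-\kappa+o(1)}$, where $\kappa=k\lambda$ for ranked simulators and $\kappa=\lambda$ for unrestricted ones. We prove that in-trees have $\kappa=2\lambda$ when $k=2$, and $\kappa=3\lambda/2$ for every $k\ge3$. We also treat unequal rates, and give bounds for rougher kernels.

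## 1 Introduction

A modern simulator often consists of several stages, each of which can be run at several accuracies. The resulting codes are only partially ordered, since one may be finer than another at the first stage and coarser at the second. The autoregressive model of Kennedy and O'Hagan (2000), and its recursive form (Le Gratiet and Garnier, 2014), can use only a *chain* of such codes. The GMGP model of Ji et al. (2021) replaces the chain by a directed acyclic graph (DAG) of one-step refinements; see Perlino et al. (2026) for a recent deep extension. Ji et al. justify their recursion and their designs when this DAG is an *in-tree*, and suggest meeting that condition through the selection of lower-fidelity codes.

Existing theory does not say how much such a selection gains over a chain, or how much it gives up. Error and cost bounds for multi-fidelity emulation mostly concern ranked codes (Zaytsev and Burnaev, 2017; Sung et al., 2022; Chen and Tuo, 2024; Salatovic et al., 2026). For several fidelity parameters, the best rates come from sparse-grid and multi-index methods (Smolyak, 1963; Griebel et al., 1992; Haji-Ali et al., 2016; Nobile et al., 2018), whose graphs are far from trees. The closest work is Harding et al. (2014), who optimize combination coefficients over a *given* set of codes, namely those that survive hardware faults. We use their hierarchical coefficients, but optimize over all sets with a given order structure. We know of no earlier complexity bounds under an in-tree constraint.

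Table 1 summarizes our results for the model of Section 2. The stages have cost rates $\lambda_1\ge\dots\ge\lambda_k>0$, with sum $\Lambda$. We put $\theta=d/\nu$ for a Matérn-$\nu$ kernel in $d$ inputs, and $\theta=0$ for the squared-exponential kernel. Finally,
$$\kappa_*=\max\Big\{\lambda_1,\ \frac{\lambda_1+\lambda_2+\lambda_k}{2}\Big\}.$$

| Simulators that are run | Optimal cost exponent | All $\lambda_i=1$, $\theta\le\frac12$ |
|---|---|---|
| a chain | $\max\{\Lambda,\theta\}$ | $k$ |
| a star (pairwise incomparable) | $\max\{\lambda_1,\theta\}+\lambda_k$ | $2$ |
| an in-tree, $k=2$ | $\max\{\Lambda,\theta\}$ | $2$ |
| an in-tree, $k\ge3$ | $\kappa_*$, provided $\theta\le\kappa_*-\lambda_k$ | $3/2$ |
| any family | $\max\{\lambda_1,\theta\}$ | $1$ |

*Table 1: Exponent of $1/\varepsilon$ in the least budget for accuracy $\varepsilon$. The first and last rows are the familiar multilevel and multi-index rates. The middle three are new.*

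Thus in-trees gain nothing in exponent over chains for two stages. For three or more stages and smooth kernels they gain a power of $1/\varepsilon$. With equal rates they still need the $3/2$ power of the unrestricted budget, whatever the emulator or design.

Section 2 sets up the problem. Section 3 gives the lower bounds, Section 4 gives designs that attain them, and Section 5 concludes. Proofs follow the references.

## 2 Background & Motivation

### 2.1 A multi-stage simulator

Let $k\ge2$ and $\mathbb N=\{0,1,\dots\}$. A simulator is a vector $\alpha\in\mathbb N^k$ of fidelity levels. We order these vectors coordinatewise, write $|\alpha|=\sum_i\alpha_i$, and let $e_i$ be the unit vectors. Fix $b>1$. One run of $\alpha$ at $x\in\Omega=[0,1]^d$ costs $b^{\lambda\cdot\alpha}$ and returns
$$Z_\alpha(x)=\sum_{\beta\le\alpha}b^{-|\beta|}\xi_\beta(x).\tag{1}$$
Refining stage $i$ once thus divides its error by $b$ and multiplies the cost by $b^{\lambda_i}$. These are the usual multi-index assumptions. As in Tuo et al. (2014) and Ji et al. (2022), the target is the limit $Z_\infty=\sum_\beta b^{-|\beta|}\xi_\beta$, which cannot be run.

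Let $r$ be a Matérn or squared-exponential correlation function. All our results hold in both of the following settings.

- **Gaussian.** The $\xi_\beta$ are independent $\mathcal{GP}(0,r)$, and the error of $\hat Z$ is $\sup_x(\mathbb E[(Z_\infty(x)-\hat Z(x))^2])^{1/2}$. Along any chain, (1) is then a Kennedy–O'Hagan model.
- **Worst case.** Each $\xi_\beta$ has norm at most one in the native space of $r$. The error is the largest possible value of $\sup_x|Z_\infty(x)-\hat Z(x)|$. This parallels Proposition 3 of Ji et al. (2021).

For finite $X\subset\Omega$, let $\pi_X(x)$ be the kriging standard deviation. It is also the largest value at $x$ of a function of native norm at most one that vanishes on $X$. We use two standard facts.

**(F1)** There are nested grids $X_0\subseteq X_1\subseteq\cdots$ with $\sup_x\pi_{X_u}(x)\le b^{-u}$ and $|X_u|=O((1+u)^db^{\theta u})$. Indeed, at small fill distance $h$, $\pi_X=O(h^\nu)$ for the Matérn kernel and $\pi_X\le e^{-c/h}$ for the squared-exponential kernel (Wendland, 2004, Chapter 11).

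**(F2)** If $X\neq\emptyset$ and $\int_\Omega\pi_X^2\le\varepsilon^2$, then $|X|\ge c\,\varepsilon^{-\theta}$. For the Matérn kernel, cut $\Omega$ into cubes of side $h\asymp|X|^{-1/d}$, at least half of them empty. A unit bump on an empty cube has $H^{\nu+d/2}$ norm $O(h^{-\nu})$, so $\pi_X\ge c'h^\nu$ on the middle of that cube.

### 2.2 Graphs and cost exponents

A *procedure* chooses runs $(\alpha,x)$ one at a time, as functions of the earlier outputs. It then returns any function of the data. Its cost is the largest total that it can spend. Let $F$ be the set of simulators it runs.

The multi-fidelity DAG $\mathcal G(F)$ has nodes $F\cup\{\infty\}$, with the root $\infty$ above all others. It has an edge $\alpha\to\alpha'$ whenever $\alpha<\alpha'$ and no node lies strictly between them.

Let $\mathcal F_s$ be the class of families $F$ in which each simulator has at most $s$ such one-step refinements within $F$. Then $\mathcal G(F)$ is a star exactly when $F\in\mathcal F_0$, and an in-tree exactly when $F\in\mathcal F_1$. In an in-tree, the simulators above any given one form a chain.

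For a class $\mathcal F$, let $C(\varepsilon)$ be the infimal cost of a procedure that has error at most $\varepsilon$ and always has $F\in\mathcal F$. The *cost exponent* is
$$\kappa(\mathcal F)=\lim_{\varepsilon\to0}\frac{\log C(\varepsilon)}{\log(1/\varepsilon)}.$$
Lower and upper bounds on $\kappa$ refer to the lower and upper limits.

A small example shows why the graph matters. For $k=2$, the sum $Z_{(1,0)}+Z_{(0,1)}$ counts $\xi_{(0,0)}$ twice. The natural remedy is to subtract $Z_{(0,0)}$. That simulator has two one-step refinements, so an in-tree forbids it.

## 3 Lower bounds over the DAG

**Proposition 1.** *In the model of Section 2, the following hold.*

*(a) Every class has $\kappa\ge\max\{\lambda_1,\theta\}$. The class of families with a greatest element, which includes all chains, has $\kappa\ge\max\{\Lambda,\theta\}$.*

*(b) If $0\le s<k$ and $b\ge s^2$ (automatic for $s\le1$), then*
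$$\kappa(\mathcal F_s)\ge\frac{\lambda_1+\dots+\lambda_{s+1}+\lambda_k}{s+1}.$$

*(c) If $k=2$, then $\kappa(\mathcal F_1)\ge\lambda_1+\lambda_2$.*

*(d) $\kappa(\mathcal F_0)\ge\theta+\lambda_k$ and $\kappa(\mathcal F_1)\ge\theta+\lambda_k(1-\theta/\Lambda)_+$.*

Part (a) covers the case in which the DAG ends in a highest-fidelity simulator that is itself run, as in the experiments of Ji et al. (2021). No graph then beats a chain in exponent. A gain in exponent requires leaving the top of the graph unrun.

Part (b) also limits extensions of the GMGP beyond trees. Take equal rates $\lambda\ge\theta$ and $b\ge(k-1)^2$. Any out-degree $s<k$ then forces an exponent of at least $\lambda(1+1/(s+1))$. The sparse grid has out-degree $k$ and exponent $\lambda$, so out-degree $k$ is both necessary and sufficient for the optimal exponent.

## 4 Experimental Design

### 4.1 Chains, stars and sparse grids

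**Proposition 2.** *In the model of Section 2, the cost exponent is $\max\{\Lambda,\theta\}$ for chains, $\max\{\lambda_1,\theta\}+\lambda_k$ for stars, and $\max\{\lambda_1,\theta\}$ for unrestricted families. For $k=2$, in-trees have the same exponent as chains.*

The optimal star is a sparse grid in the first $k-1$ stages. It runs the cheapest stage at full accuracy or beyond, and varies that level so that no simulator refines another.

### 4.2 In-trees

Our main construction shows that the bound for $s=1$ in Proposition 1(b) is sharp.

**Proposition 3.** *In the model of Section 2, let $k\ge3$ and $\eta>0$. There is a non-adaptive linear procedure with error at most $\varepsilon$ and cost*
$$O\big(\varepsilon^{-\max\{\kappa_*,\ \theta+(1+\eta)\lambda_k\}}\log^{O(1)}(1/\varepsilon)\big).$$
*Its graph is an in-tree whose directed paths have at most two edges, and its designs are nested over this graph. Consequently,*
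$$\max\{\kappa_*,\ \theta+\lambda_k(1-\theta/\Lambda)_+\}\le\kappa(\mathcal F_1)\le\max\{\kappa_*,\ \theta+\lambda_k\},\tag{2}$$
*and $\kappa(\mathcal F_1)=\kappa_*$ whenever $\theta\le\kappa_*-\lambda_k$.*

For the squared-exponential kernel and $k\ge3$, in-trees therefore lose nothing in exponent if and only if $\lambda_1\ge\lambda_2+\lambda_k$. For every kernel considered, the two sides of (2) differ by at most $\theta/k$.

For accuracy $b^{-L}$, the design has two parts. A *core* uses levels up to about $L/2$ in each stage, with total level about $3L/2$. It removes every low-order error that involves two or more stages. Then $k$ *arms*, made of pairs of simulators that differ by one step in one stage, carry each stage from level $L/2$ to level $L$.

These pieces contain many unwanted refinement relations. We remove them by averaging the weights over small shifts and keeping only a sparse sublattice. This preserves the required cancellations exactly.

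### 4.3 The GMGP predictor

Proposition 3 uses a predictor built for the purpose. The GMGP predictor is more constrained, because its Markov property lets the parents of the root screen off all other simulators.

**Proposition 4.** *In the model of Section 2, predict $Z_\infty$ by the GMGP posterior mean on $\mathcal G(F)$, with the design and hyperparameters fixed in advance. Here $F$ is arbitrary, but the designs at all its nodes share an input, as in Ji et al. (2021). Then error $\varepsilon$ requires cost at least $\varepsilon^{-(\lambda_1+\lambda_k)+o(1)}$. For the squared-exponential kernel, a GMGP on a star attains this exponent.*

Take three stages with unit rates and the squared-exponential kernel. The exponent is then $3$ for Kennedy–O'Hagan, $2$ for such a GMGP, $3/2$ for the best use of an in-tree, and $1$ without restriction.

## 5 Conclusion

We determined the cost exponent of in-tree emulation in model (1) for two stages, and for more stages when $\theta\le\kappa_*-\lambda_k$. When $\theta\ge\Lambda$, chains are already optimal. Between these ranges we have only the bounds (2) and the upper bound from chains. We also do not know whether Proposition 1(b) is sharp for $s\ge2$.

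The assumptions matter. If stage costs add rather than multiply, refining all stages together is cheap and chains lose nothing in exponent. Our lower bounds use separated fidelity levels, and we make no claim for continuously tunable ones. The bounds also take the DAG to record every one-step refinement, so they do not cover models that omit edges. Finally, the constants in Proposition 3 are very large: that design settles the exponent and is not meant for practice. The practical lesson is that discarding simulators to obtain an in-tree can be polynomially more expensive than keeping them.

## A Proof of Proposition 1

For finitely supported weights $w$, put $W(\beta)=\sum_{\alpha\ge\beta}w_\alpha$. Then
$$Z_\infty-\sum_\alpha w_\alpha Z_\alpha=\sum_\beta b^{-|\beta|}(1-W(\beta))\,\xi_\beta.\tag{3}$$

### A.1 Reduction to weights

**Lemma 1.** *Suppose a procedure for the class $\mathcal F$ has cost at most $C$ and error at most $\varepsilon<1$. Then there are $F\in\mathcal F$ and weights $w$ supported on $F$ such that*

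*(i) $b^{\lambda\cdot\alpha}\le C$ for all $\alpha\in F$;*

*(ii) some $\mu\in F$ has $b^{\lambda\cdot\mu}=O(C\varepsilon^\theta)$;*

*(iii) $|1-W(\beta)|\le\varepsilon b^{|\beta|}$ for all $\beta$.*

*Proof.* Let $v_\alpha=(b^{-|\beta|}1\{\beta\le\alpha\})_\beta\in\ell^2$. Let $\operatorname{err}(F)$ be the distance from $v_\infty$ to the span of $\{v_\alpha:\alpha\in F\}$. We claim that some realized design, with simulators $F$ and set of inputs $X$, satisfies
$$\operatorname{err}(F)\le\varepsilon,\qquad\int_\Omega\pi_X^2\le\varepsilon^2.$$
Adaptivity is handled by the standard arguments of Traub et al. (1988).

In the Gaussian setting, the posterior covariance given the data is the one that the realized design would give if fixed in advance. Hence some realized design has integrated posterior variance at most $\varepsilon^2$. Conditioning on more can only reduce this variance. Conditioning on the whole functions $Z_\alpha$, $\alpha\in F$, leaves variance $\operatorname{err}(F)^2$ at every $x$. Conditioning on $\xi_0|_X$ and all $\xi_\beta$ with $\beta\ne0$ leaves $\pi_X(x)^2$.

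In the worst-case setting, take the design generated by all-zero outputs. If an admissible $(\xi_\beta)$ gives zero outputs on this design, so does its negative, and hence $\sup|Z_\infty|\le\varepsilon$. First take $\xi_\beta=c_\beta r(\cdot,x)$, where $c$ is any unit vector orthogonal to all $v_\alpha$, $\alpha\in F$. This gives $\operatorname{err}(F)\le\varepsilon$. Next let $\xi_0$ vanish on $X$ and let all other $\xi_\beta$ be zero. This gives $\pi_X\le\varepsilon$, and proves the claim.

Now $F\ne\emptyset$ because $\varepsilon<1$, and (i) is immediate. By (F2) there are at least $c\varepsilon^{-\theta}$ runs, and the cheapest one gives (ii). The weights attaining $\operatorname{err}(F)$ give (iii). ∎

Put $L=\log_b(1/\varepsilon)$, $N=\lfloor L-\sqrt L\rfloor$ and $\delta=b^{k-\sqrt L}$, and let $L$ be large. Every bound in Proposition 1 is at most $\Lambda+\theta$, so we may assume $C\le b^{(\Lambda+\theta)L}$. Then (i) gives $|F|=O(L^k)$. By (iii), $|1-W(\beta)|\le\delta$ whenever $|\beta|\le N+k$. In particular, each such $\beta$ lies below some member of $F$.

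### A.2 Cheap simulators carry no weight

Let $m(\alpha)=\max_{i\le s+1}(|\alpha|-\alpha_i)$ and $\mathcal B=\{\alpha\in F:m(\alpha)\le N\}$.

**Lemma 2.** *If $F\in\mathcal F_s$, $s<k$ and $b\ge s^2$, then $\sum_{\alpha\in\mathcal B}|w_\alpha|\le k2^k|F|^3\delta$.*

*Proof.* Let $\sigma_i(\alpha)$ be the total weight on the line through $\alpha$ in direction $i$. By inclusion–exclusion,
$$\sigma_i(\alpha)=\sum_{\chi\in\{0,1\}^k,\ \chi_i=0}(-1)^{|\chi|}\,W(\alpha-\alpha_ie_i+\chi).$$
The signs sum to zero because $k\ge2$. So (iii) gives
$$|\sigma_i(\alpha)|\le2^k\delta\,b^{m(\alpha)-N},\qquad i\le s+1.\tag{4}$$

Call direction $i$ *blocked* at $\alpha\in F$ if $\alpha+te_i\in F$ for some $t\ge1$. The nearest such point is a one-step refinement of $\alpha$, so at most $s$ directions are blocked. Choose an unblocked direction $i(\alpha)\le s+1$. Write $\alpha\succ\alpha'$ if $\alpha'=\alpha-te_{i(\alpha)}\in F$ for some $t\ge1$. Then
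$$w_\alpha=\sigma_{i(\alpha)}(\alpha)-\sum_{\alpha':\ \alpha\succ\alpha'}w_{\alpha'}.$$
Iterating, $|w_\alpha|$ is at most the sum of $|\sigma_{i(\alpha^n)}(\alpha^n)|$ over all sequences $\alpha=\alpha^0\succ\dots\succ\alpha^n$ with $0\le n<|F|$.

In such a sequence, direction $i(\alpha^{j-1})$ is blocked at $\alpha^j$, so consecutive steps use different directions. Every two steps therefore lower each $|\alpha|-\alpha_i$ by at least one, and $m(\alpha^n)\le m(\alpha)-\lfloor n/2\rfloor$.

Moreover, $\alpha^{j-1}$ is the top point of $F$ on a blocked line through $\alpha^j$. So at most $s^n$ sequences of length $n$ end at a given point, where $0^0=1$. Since $b\ge s^2$, we have $s^nb^{-\lfloor n/2\rfloor}\le k$. Summing (4) over lengths and endpoints gives $|w_\alpha|\le k2^k|F|^2\delta$ for $\alpha\in\mathcal B$. ∎

Let $W'$ be formed from the weights on $F\setminus\mathcal B$ alone. Since $|F|^3\delta\to0$,
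$$|1-W'(\beta)|\le\tfrac14\qquad\text{for }|\beta|\le N+k.\tag{5}$$

### A.3 The four bounds

Recall that $N/L\to1$.

**(a)** Some member of $F$ lies above $Ne_1$, so $\log_bC\ge\lambda_1N$. By (ii), $\log_bC\ge\theta L-O(1)$. A greatest element lies above every $Ne_i$, and so costs at least $b^{\Lambda N}$.

**(b)** Let $h=\lfloor N/(s+1)\rfloor$ and $\beta=h(e_1+\dots+e_{s+1})$. By (5), some $\alpha\in F\setminus\mathcal B$ satisfies $\alpha\ge\beta$. For some $i\le s+1$ we then have $|\alpha|>N+\alpha_i\ge|\beta|+h$. Hence
$$\lambda\cdot\alpha\ge\lambda\cdot\beta+\lambda_k(|\alpha|-|\beta|)\ge(\lambda_1+\dots+\lambda_{s+1}+\lambda_k)h.$$

**(c)** For $k=2$ and $s=1$, we have $\mathcal B=F\cap[0,N]^2$. The remaining weights vanish on this square, so
$$W'(N+1,N+1)=W'(N+1,0)+W'(0,N+1)-W'(0,0)\ge\tfrac14.$$
Thus some member of $F$ lies above $(N+1,N+1)$.

**(d)** Let $y=\min\{|\mu|/N,1\}$. By (ii),
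$$\log_bC\ge(\theta+\lambda_ky)N-O(1).\tag{6}$$
If $y=1$, both claims follow. If $y<1$, then for each $i$ some member of $F$ lies above $\mu+(N-|\mu|)e_i$. This is impossible in a star. In an in-tree these members form a chain, and its top element gives
$$\log_bC\ge(\lambda_ky+\Lambda(1-y))N.\tag{7}$$
For $\theta<\Lambda$, use (6) when $y\ge1-\theta/\Lambda$ and (7) otherwise. For $\theta\ge\Lambda$, use (a). ∎

## B Proof of Proposition 2

### B.1 From polynomials to emulators

Encode weights by the Laurent polynomial $P=\sum_\alpha w_\alpha z^\alpha$. Its *exponents* are the $\alpha$ with $w_\alpha\ne0$, and $\|P\|_1=\sum|w_\alpha|$. For $J\subseteq[k]=\{1,\dots,k\}$, let $P_J$ be obtained by setting $z_i=1$ for all $i\notin J$.

Say that $P$ has *order* $n$ if $P_\emptyset=1$ and, for every nonempty $J$, all monomials of $P_J$ have total degree at least $n$. For a polynomial in a stated subset of the variables, $J$ ranges over subsets of that set.

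If $P$ has exponents in $\mathbb N^k$ and order $n$, then $W(\beta)=1$ for $|\beta|\le n$. To see this, expand $1\{\alpha\ge\beta\}=\prod_i(1-1\{\alpha_i<\beta_i\})$. The term indexed by a nonempty $J$ sums coefficients of $P_J$ of degree below $|\beta|$, and so vanishes.

**Lemma 3.** *Let $c_1,c_2\ge0$. Suppose that for each large integer $L$ there are polynomials $P^{(0)},\dots,P^{(L)}$ whose exponents together form a family in $\mathcal F$. Suppose $P^{(u)}$ has order $L-u-O(1)$, that $\|P^{(u)}\|_1\le L^{O(1)}$, and that its exponents satisfy*
$$\lambda\cdot\alpha\le c_1(L-u)+c_2u+O(1).$$
*Then a non-adaptive linear procedure for $\mathcal F$ has error at most $\varepsilon$ and cost $O(\varepsilon^{-\max\{c_1,\theta+c_2\}}\log^{O(1)}(1/\varepsilon))$.*

*Proof.* This is the usual multilevel assembly. Let $\Pi_u$ be kernel interpolation on the grid $X_u$ of (F1), with $\Pi_{-1}=0$. Run each exponent of $P^{(u)}$ on $X_u$, and set
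$$\hat Z=\sum_{u=0}^L(\Pi_u-\Pi_{u-1})\sum_\alpha w^{(u)}_\alpha Z_\alpha.$$
By (3),
$$Z_\infty-\hat Z=(Z_\infty-\Pi_LZ_\infty)+\sum_{u=0}^L\sum_\beta b^{-|\beta|}(1-W^{(u)}(\beta))(\Pi_u-\Pi_{u-1})\xi_\beta.$$
In either error norm, (F1) bounds the first term by $O(b^{-L})$, and bounds $(\Pi_u-\Pi_{u-1})\xi_\beta$ by $(1+b)b^{-u}$. Only terms with $|\beta|\ge L-u-O(1)$ contribute, and $|1-W^{(u)}|\le L^{O(1)}$. The error is therefore at most $L^{O(1)}b^{-L}$.

There are $O(L^k)$ simulators, so the cost is at most $L^{O(1)}\max_ub^{\theta u+c_1(L-u)+c_2u}$. Take $L=\log_b(1/\varepsilon)+O(\log\log(1/\varepsilon))$. ∎

### B.2 Combination polynomials

Let $\Delta_0(z)=1$, and $\Delta_t(z)=z^t-z^{t-1}$ for $t\ge1$. For $I\subseteq[k]$ and $n,H\in\mathbb N$, define
$$S^I_n=\sum_{\beta\in\mathbb N^I,\ |\beta|\le n}\ \prod_{i\in I}\Delta_{\beta_i}(z_i),\qquad T^I_H=\sum_{\beta\in\{0,\dots,H\}^I,\ |\beta|\le2H}\ \prod_{i\in I}\Delta_{\beta_i}(z_i).$$
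Since $\Delta_t(1)=0$ for $t\ge1$, we have $(S^I_n)_J=S^J_n$ and $(T^I_H)_J=T^J_H$ for $J\subseteq I$.

In each polynomial, the coefficient of $z^\alpha$ is the sum of $(-1)^{|\chi|}$ over those $\chi\in\{0,1\}^I$ for which $\alpha+\chi$ is in the summation range. It vanishes if membership does not depend on some $\chi_i$. This gives the following facts.

- For $I\ne\emptyset$, the exponents of $S^I_n$ have degree in $[n-k,n]$. Hence $S^I_n$ has order $n-k$.
- For $|I|\ge2$, the exponents of $T^I_H$ have entries at most $H$ and degree in $[2H-k,2H]$. Also $T^{\{i\}}_H=z_i^H$. Hence $T_H^I$ has order $H-k$.

### B.3 The three designs

For chains, take $P^{(u)}=(z_1\cdots z_k)^{L-u}$, so that $c_1=\Lambda$ and $c_2=0$. For unrestricted families, take $P^{(u)}=S^{[k]}_{L-u}$, so that $c_1=\lambda_1$ and $c_2=0$. The latter family is $\{|\alpha|\le L\}$, which lies in $\mathcal F_k$.

For stars, fix an integer $q\ge1$ and let $n=\lfloor(L-u)/q\rfloor$. Obtain $P^{(u)}$ from $S_n^{[k-1]}$ by replacing each monomial $z^a$ with $z^{qa}z_k^{L+\lfloor L/q\rfloor-|a|}$. For all $u$, the exponents lie on one hyperplane $\alpha_1+\dots+\alpha_{k-1}+q\alpha_k=\text{const}$. They are therefore pairwise incomparable.

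For nonempty $J$, the monomials of $P^{(u)}_J$ have degree at least $L$ if $k\in J$, and at least $q(n-k)$ otherwise. So Lemma 3 applies with $c_1=\lambda_1+\lambda_k$ and $c_2=(1+1/q)\lambda_k$. Now let $q\to\infty$.

Proposition 1 gives the matching lower bounds. The claim for $k=2$ follows from parts (a) and (c), because chains are in-trees. ∎

## C Proof of Proposition 3

We may assume $\eta=1/q$ for an integer $q\ge2$. The following constants depend only on $k$ and $q$. First set
$$Q=2q+2,\qquad\tau=(k+1)Q,\qquad R=2(\tau+Q),\qquad\ell_i=(R+1)^{i-1},\qquad D=(R+1)^k.$$
Then choose a prime $p>2(k+1)D$, and set
$$E=k^2pQ,\qquad g=k+E,\qquad G=g+3E.$$

For $\alpha\in\mathbb Z^k$, write $\bar\alpha=\alpha_1+\dots+\alpha_{k-1}$, and define
$$\psi_k(\alpha)=(q+2)\bar\alpha+2q\alpha_k,\qquad\psi_i(\alpha)=\psi_k(\alpha)+q(2\alpha_i-\bar\alpha-g)\quad(i<k).$$
Let $\Psi=\max_{i\le k}\psi_i$. Every coefficient of a variable in every $\psi_i$ is an integer in $[1,Q]$. Hence
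$$|v|\le\Psi(\alpha+v)-\Psi(\alpha)\le Q|v|\qquad\text{for }v\in\mathbb N^k.\tag{8}$$
We will place all simulators near the surface $\Psi=QL$, and in a few residue classes of $\ell\cdot\alpha$ modulo $p$.

### C.1 Thinning

The next lemma adapts a familiar device from signal processing, that of filtering before subsampling so that aliases cancel.

**Lemma 4.** *Let $I\subseteq[k]$ with $|I|\ge2$, let $\psi$ be one of $\psi_1,\dots,\psi_k$, and let $\varrho\in\mathbb Z$. There is a Laurent polynomial $B$ in the variables $I$, with nonnegative coefficients summing to one, such that the following hold.*

*(a) Each exponent $v$ of $B$ has $\|v\|_1\le E$, and translation by $v$ leaves $\psi$ unchanged.*

*(b) For a polynomial $P$ in the variables $I$, let $P^\sharp$ be $p$ times the part of $BP$ whose exponents satisfy $\ell\cdot\alpha\equiv\varrho\pmod p$. Then $(P^\sharp)_J=B_JP_J$ whenever $J\subseteq I$ and $|I\setminus J|\ge2$.*

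*(c) Suppose $P$ has order $n$, and each of its monomials keeps degree at least $n$ when any one variable is set to $1$. Then $P^\sharp$ has order $n-E$.*

*Proof.* Let $\gamma_i$ be the coefficients of $\psi$. For $i<j$ in $I$, let $v_{ij}=\gamma_je_i-\gamma_ie_j$, and put
$$B=\prod_{i<j}\frac1p\sum_{t=0}^{p-1}z^{tv_{ij}}.$$
This satisfies (a).

Since $1\le\gamma_i,\gamma_j\le R$, we have $0<|\ell\cdot v_{ij}|<D<p$. Summing over the $p$-th roots of unity,
$$P^\sharp(z)=\sum_{\omega^p=1}\omega^{-\varrho}\,(BP)\big((\omega^{\ell_i}z_i)_{i\in I}\big).$$
Take $i<j$ in $I\setminus J$ and set $z_i=z_j=1$. For $\omega\ne1$, the $(i,j)$ factor of $B$ becomes $p^{-1}\sum_t\omega^{t\,\ell\cdot v_{ij}}=0$. Only $\omega=1$ remains, which proves (b).

For (c), use (a) and (b) when $|I\setminus J|\ge2$; this includes $J=\emptyset$. When $|I\setminus J|\le1$, every monomial of $BP$ already has degree at least $n-E$ in the variables $J$. ∎

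### C.2 The core

Fix integers $L$ and $H$ with $G\le H\le L/2$. Put $U=(1+\eta)(L-2H)$ and $Y=\lfloor H+U\rfloor$. Note that
$$(q+2)\,2H+2q(H+U)=QL.\tag{9}$$
Define
$$\Gamma=\big(T_H^{[k-1]}z_k^Y\big)^\sharp,$$
using Lemma 4 with $I=[k]$, $\psi=\psi_k$ and $\varrho=0$.

*Position.* Before thinning, each exponent has $2\alpha_i-\bar\alpha\le k$ for $i<k$. By (9) it also has $|\psi_k-QL|\le\tau$. After thinning, $\psi_k$ is unchanged and $2\alpha_i-\bar\alpha\le g$, so that $\Psi=\psi_k$. Thus the exponents of $\Gamma$ satisfy $|\Psi-QL|\le\tau$.

*Degrees.* For $|J|\ge2$, the monomials of $(T_H^{[k-1]}z_k^Y)_J$ have degree at least $2H-k$, because $Y\ge H$. Each single monomial of $T_H^{[k-1]}z_k^Y$ also keeps degree at least $2H-k$ when one variable is set to $1$. As in Lemma 4(c), the monomials of $\Gamma_J$ therefore have degree at least $2H-k-E$ for $|J|\ge2$. Also $\Gamma_\emptyset=1$.

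Since $k\ge3$, Lemma 4(b) applies to singletons. So $\Gamma_{\{i\}}=\mathbb Ez_i^{V_i}$ for an integer random variable $V_i\ge H_i-E$, where $H_i=H$ for $i<k$ and $H_k=Y$. Put $\phi_{i,t}=\mathbb P(V_i\le t)$. Telescoping gives
$$\Gamma_{\{i\}}+\sum_{H_i-E\le t<2H}\phi_{i,t}(z_i-1)z_i^t=\mathbb Ez_i^{\max\{V_i,2H\}}.\tag{10}$$

### C.3 The arms

For each $i\le k$ and $H_i-E\le t<2H$, we construct a Laurent polynomial $A_{i,t}$ in the variables $I=[k]\setminus\{i\}$. It will have two properties:

1. $A_{i,t}$ has order $2H-t-O(1)$.
2. The exponents of $z_i^tA_{i,t}$ satisfy $|\Psi-QL|\le\tau$ and $\ell\cdot\alpha\equiv2iD\pmod p$.

In each case we thin with $\psi=\psi_i$ and $\varrho=2iD-\ell_it$, which gives the congruence.

**Case $i<k$.** Let $n=(2H-t-G)_+$, so that $0\le2H-t-n\le G$. Set
$$y=\big\lfloor2H-t+U+\eta(2H-t-n)+g/2\big\rfloor,\qquad A_{i,t}=\big(S_n^{[k-1]\setminus\{i\}}z_k^y\big)^\sharp.$$
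Since $y\ge n$, Lemma 4(c) gives order $n-k-E$. This is property 1.

Without the floor, the values $\alpha_i=t$, $\bar\alpha=t+n$ and $\alpha_k=y$ give $\psi_i=QL$ exactly. Hence the exponents of $z_i^tA_{i,t}$ satisfy $|\psi_i-QL|\le2q+2k\le\tau$.

It remains to check that $\Psi=\psi_i$ at these exponents. Since $t\ge H-E$ and $H\ge G$, we have $n\le H+E-G\le t+2E-G$. So, after thinning,
$$\sum_{j<k,\ j\ne i}|\alpha_j|\le n+E\le t-g.$$
Thus $2\alpha_i-\bar\alpha\ge g$, and $\alpha_i\ge\alpha_j$ for all $j<k$. This gives $\Psi=\psi_i$.

**Case $i=k$.** Let $t'=t-H-U$, so that $t'\ge-E-1$. Set
$$h=\Big\lfloor\frac{QL-2qt}{2q+4}\Big\rfloor=\Big\lfloor H-\frac{t'}{1+2\eta}\Big\rfloor,\qquad A_{k,t}=\big(T_h^{[k-1]}\big)^\sharp.$$
The two expressions for $h$ agree by (9), and $h\ge0$ because $t<L$. Also $h\ge H-t'-O(1)\ge2H-t-O(1)$. Lemma 4(c) gives order $h-k-E$, which is property 1. Property 2 follows exactly as for the core.

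### C.4 Order and cost

Define
$$P^H=\Gamma+\sum_{i=1}^k\ \sum_{H_i-E\le t<2H}\phi_{i,t}(z_i-1)z_i^tA_{i,t}.$$
Thinning multiplies $\|\cdot\|_1$ by at most $p$, so $\|P^H\|_1\le L^{O(1)}$.

*Order.* In $P^H_J$, arm $i$ vanishes unless $i\in J$. Hence $P^H_\emptyset=1$. For $J=\{i\}$ we obtain (10), whose monomials have degree at least $2H$. For $|J|\ge2$, the core contributes degrees at least $2H-O(1)$. Each surviving arm term contributes degrees at least $t+(2H-t-O(1))$. So $P^H$ has order $2H-O(1)$.

*Cost.* We claim that every exponent of $P^H$ satisfies
$$\lambda\cdot\alpha\le2\kappa_*H+\lambda_kU+O(1).\tag{11}$$
Thinning and the factors $z_i-1$ change $\lambda\cdot\alpha$ by $O(1)$. Up to $O(1)$, we have the following bounds.

- In the core, $\lambda\cdot\alpha\le(\lambda_1+\lambda_2+\lambda_k)H+\lambda_kU$.
- In arm $k$, $\lambda\cdot\alpha\le(\lambda_1+\lambda_2)h+\lambda_kt$. This exceeds the core bound by at most $t'\big(\lambda_k-\frac{\lambda_1+\lambda_2}{1+2\eta}\big)$. The bracket is nonpositive because $\eta\le\frac12$, and $t'\ge-E-1$. So the excess is at most $O(1)$.
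- In arm $i<k$, let $j$ be the least element of $[k-1]\setminus\{i\}$. Then $\lambda\cdot\alpha\le\lambda_it+(\lambda_j+\lambda_k)(2H-t)+\lambda_kU$. This is affine in $t$, and is at most $2\kappa_*H+\lambda_kU$ at both $t=H$ and $t=2H$.

This proves (11).

### C.5 The family is an in-tree

Fix $L$, and let $F$ be any set of exponents of the polynomials $P^H$, $G\le H\le L/2$. By (8) and the position bounds above, each $\alpha\in F$ has $|\Psi(\alpha)-QL|\le\tau+Q$. The residue of $\ell\cdot\alpha$ modulo $p$ lies in the list
$$0,\qquad2iD,\qquad2iD+\ell_i\qquad(1\le i\le k).$$

Suppose $\alpha<\alpha'$ in $F$, and let $v=\alpha'-\alpha$. By (8), $1\le|v|\le R$, and so $0<\ell\cdot v<D$. Since $p>2(k+1)D$, adding $\ell\cdot v$ to the residue of $\alpha$ does not wrap around. The only pairs in the list whose difference lies in $(0,D)$ are $(2iD,\,2iD+\ell_i)$.

Hence $\ell\cdot v=\ell_i$, where $i$ is determined by the residue of $\alpha$. By uniqueness of expansions in base $R+1$, $v=e_i$. So each simulator has at most one other member of $F$ above it. Therefore $\mathcal G(F)$ is an in-tree whose directed paths have at most two edges.

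The residues also show that $\alpha$ arises only from the terms $-z_i^tA_{i,t}$, and $\alpha+e_i$ only from the terms $z_i^{t+1}A_{i,t}$. They thus have opposite coefficients in every $P^H$, and receive the same design in Lemma 3. So the designs are nested.

Finally, all entries of all exponents are at least $-E$. For $L\ge2G$ and $0\le u\le L$, take
$$P^{(u)}=(z_1\cdots z_k)^E\,P^H,\qquad H=\max\{G,\lfloor(L-u)/2\rfloor\}.$$
The shift moves the exponents into $\mathbb N^k$, and preserves both the graph and the order. Here $2H=L-u+O(1)$ and $U=(1+\eta)u+O(1)$. By (11), Lemma 3 applies with $c_1=\kappa_*$ and $c_2=(1+\eta)\lambda_k$.

Letting $\eta\to0$ gives the upper bound in (2). The lower bound follows from Proposition 1(a), (b) and (d). ∎

## D Proof of Proposition 4

The GMGP writes the root as $\sum_{\alpha\in F_0}\rho_\alpha Z_\alpha$ plus an independent discrepancy, where $F_0$ is the set of parents of the root. The root is not run, so the data say nothing about this discrepancy. At a shared input $x_0$, the posterior mean is therefore $\sum_{\alpha\in F_0}\rho_\alpha(x_0)Z_\alpha(x_0)$ plus a constant.

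As in Lemma 1, error at most $\varepsilon$ at $x_0$ forces $\operatorname{err}(F_0)\le\varepsilon$. Thus (i) and (iii) hold for $F_0$. The set $F_0$ consists of the maximal elements of $F$, so $F_0\in\mathcal F_0$. The proof of Proposition 1(b) used only (i) and (iii), and with $s=0$ it gives the exponent $\lambda_1+\lambda_k$.

Conversely, let $\theta=0$. Take the star given by $P^{(0)}$ in Section B.3, and run every node on $X_L$. Use zero prior means, the kernel $r$, and $\rho_\alpha=w^{(0)}_\alpha$. The GMGP mean is then $\Pi_L\sum_\alpha w_\alpha^{(0)}Z_\alpha$. By (3) and (F1), its error is at most $L^{O(1)}b^{-L}$, and its cost is at most $L^{O(1)}b^{(\lambda_1+\lambda_k)L}$. ∎
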